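# Context Occupation Measure Heuristics for Probabilistic Planning

Claude

*Autonomous unpublished manuscript*

## Abstract

Occupation measure heuristics bound the cost of a stochastic shortest path problem (SSP) by solving projections that must agree on how often each action is executed. We make the projections agree also on the *context* in which it is executed. The result is a hierarchy of admissible heuristics. Each level is a linear program, of polynomial size when every action writes a bounded number of variables that it does not test. Level 1 is the heuristic $h^{\text{pom}}$ of Trevizan, Thiébaux, and Haslum. Level $k$ dominates optimal operator cost partitioning over all projections onto $k$ variables, and all consistent potential heuristics of dimension $k$ and treewidth at most $k-2$.

We construct tasks with $n$ variables on which level 2 is exact and exceeds, by an unbounded factor, optimal operator cost partitioning over *all* abstractions with up to $2^{n/2-2}$ states, even when combined with all operator-counting constraints. We also prove that the hierarchy is optimal in the following sense. For bounded action arity and domain size, level $k$ needs $O(n^{k-1})$ inequalities per action. It dominates every occupation measure heuristic that uses $o(n^k)$ cost-independent inequalities per action ($n$ times as many for the goal) and is not weakened by irrelevant variables and prohibitively expensive actions.

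## Introduction

Optimal probabilistic planning by heuristic search depends on lower bounds that are both cheap and sensitive to chance. Trevizan, Thiébaux, and Haslum (2017) obtained such bounds for SSPs by relaxing the linear program (LP) over occupation measures. Their heuristic $h^{\text{pom}}$ ties together the projections onto single variables. Their main theorems place it between a probabilistic operator-counting heuristic and the optimal cost: $h^{\text{roc}}\le h^{\text{pom}}\le V^*$.

Two lines of work lead to stronger bounds. The first uses richer abstractions: pattern databases (Klößner and Hoffmann 2021), Cartesian abstractions (Klößner, Seipp, and Steinmetz 2023) and merge-and-shrink (Klößner et al. 2024). These are combined by operator cost partitioning, of which $h^{\text{pom}}$ is an instance (Klößner et al. 2022).

The second optimises a potential function over features of several variables (Guestrin et al. 2003, Pommerening, Helmert, and Bonet 2017). This is tractable when certain dependency graphs have small treewidth, but testing consistency is coNP-complete for features of three variables. In deterministic planning, selected conjunctions can also be compiled into new facts (Steinmetz and Hoffmann 2018, Fišer and Steinmetz 2024).

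This paper introduces the *context occupation measure heuristics* $h^{\text{ctx}}_k$, which count the executions of each action under every small partial state. Writing $h^{\text{pom}}_k$ for the extension of $h^{\text{pom}}$ to all projections onto at most $k$ variables, we prove

$$h^{\text{pom}}=h^{\text{ctx}}_1,\qquad h^{\text{pom}}_k\le h^{\text{ctx}}_k\le h^{\text{ctx}}_{k+1}\le V^*.$$

Level $k$ also dominates all potentials of dimension $k$ and treewidth at most $k-2$, without any selection of features. The gain can be arbitrarily large. On a task built from a random walk, level 2 is exact, whereas no operator cost partitioning over abstractions of subexponential size, of whatever kind, comes within a bounded factor. On a variant, level 3 additionally outperforms all potentials of sublinear treewidth.

We then ask whether a cleverer LP could do better. For bounded arity and domain size, we show that it cannot without being larger by a factor of order $n$ per action. This holds for occupation measure LPs whose constraints do not depend on the costs and whose estimates are unharmed by irrelevant additions to the task.

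Several ingredients are borrowed. Locally consistent marginals are the basis of the Sherali–Adams (1990) hierarchy. They have been used for factored MDPs by Guestrin (2003), and for finite-horizon Markov processes by Zhang, Khoo, and Tang (2026). On deterministic tasks in transition normal form, our level 2 has the value of the binary potential LP of Pommerening, Helmert, and Bonet (2017). Our optimality proof adapts the random planting and junta approximation method developed for constraint satisfaction by Chan et al. (2016), and refined by Lee, Raghavendra, and Steurer (2015) and Kothari, Meka, and Raghavendra (2017). Planning adds exponentially many flow equations to that setting, and hence dual potentials of unrestricted form.

In short, our contributions are (1) an admissible hierarchy that dominates tied projections and low-treewidth potentials, (2) unbounded separations from arbitrary small abstractions, operator counting and tractable potentials, and (3) an optimality theorem with a sharp size threshold.

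## Background: SSPs

We first fix notation and describe the heuristics that we compare against.

**Probabilistic SAS$^+$.** A task $\Pi=\langle\mathcal V,\mathsf A,s_0,s_\star,C\rangle$ has $n$ variables $v\in\mathcal V$ with finite domains $\mathsf D_v$, an initial state $s_0$ and a partial goal state $s_\star$. Its set of states is $\mathsf S$. A partial state $p$ is defined on the variables $\mathcal V_p$, and $\mathbf 1_p$ is the indicator of the states extending it. An action $a$ has a cost $C(a)>0$ and applies in the set $\mathsf S_a$ of states extending $pre(a)$. With probability $\Pr_a(e)$ it overwrites $s$ with the partial state $e$, giving $res(s,e)$.

The variables mentioned by $a$ form $vars(a)$, whose size is the *arity* of $a$. Those not in $pre(a)$ are *blind*. The class $\mathcal T_{D,r}$ contains the tasks with domain sizes at most $D$ and arities at most $r$. We write $h(\Pi)$ for the estimate at $s_0$. Other states are evaluated by making them initial.

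**Dual Linear Program.** We add a goal action $a_g$ with precondition $s_\star$ and cost 0, which ends the execution. Let $vars(a_g)=\mathcal V_{s_\star}$ and $\mathsf A^+=\mathsf A\cup\{a_g\}$. Ordinary actions remain applicable in goal states. For $\varphi:\mathsf S\to\mathbb R$ and $s\in\mathsf S_a$, define

$$\Delta_a\varphi(s)=\varphi(s)-\sum_e\Pr{}_a(e)\,\varphi(res(s,e))\quad(a\in\mathsf A),\qquad \Delta_{a_g}\varphi(s)=\varphi(s).$$

The occupation measure $x_{s,a}$ is the expected number of executions of $a$ in $s$. Put $\langle x_a,f\rangle=\sum_{s\in\mathsf S_a}x_{s,a}f(s)$, and call $Y_a=\langle x_a,1\rangle$ the *count* of $a$. The least expected cost $V^*(\Pi)$ of reaching the goal with probability one is the value of the following LP (D'Epenoux 1963, Altman 1999):

$$\min\ \sum_{a\in\mathsf A}C(a)Y_a\quad\text{s.t. (C1), (C2)}\tag{LP 1}$$

$$x_{s,a}\ge0\qquad\forall a\in\mathsf A^+,\ s\in\mathsf S_a\tag{C1}$$

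$$\sum_{a\in\mathsf A^+}\langle x_a,\Delta_a\varphi\rangle=\varphi(s_0)\qquad\forall\varphi:\mathsf S\to\mathbb R\tag{C2}$$

For $\varphi=\mathbf 1_s$, (C2) is conservation of flow at $s$. Infeasible minimisation problems have value $\infty$.

**Relaxations.** Let $F$ be a linear space of functions on $\mathsf S$. For each $a\in\mathsf A^+$, let $Q_a$ be a finite set of nonnegative functions on $\mathsf S_a$. We write $val(F,Q)$ for the value of (LP 1) when (C2) is required only for $\varphi\in F$, and (C1) is replaced by $\langle x_a,q\rangle\ge0$ for $q\in Q_a$ (cf. Lakshminarayanan, Bhatnagar, and Szepesvári 2018). The entries of $x$ may then be negative. If every $Q_a$ contains the constant 1, LP duality gives

$$val(F,Q)=\sup\{\varphi(s_0)\mid\varphi\in F,\ \ C(a)-\Delta_a\varphi\in\operatorname{cone}(Q_a)\ \ \forall a\in\mathsf A^+\}.\tag{1}$$

This includes the infinite case, since $\varphi=0$ is feasible on the right.

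**Abstractions.** An abstraction is any map $\alpha$ from $\mathsf S$ onto a set of abstract states. An *$\alpha$-flow* is a vector $x\ge0$ satisfying (C2) for the functions $\varphi$ that depend only on $\alpha(s)$. It represents an occupation measure of the induced abstract SSP, with no states pruned.

*Tying* a set of abstractions means minimising $\sum_aC(a)Y_a$ over the vectors $Y$ that are, for each $\alpha$ in the set, the counts of some $\alpha$-flow. This is the LP dual of optimal operator cost partitioning with negative costs allowed (cf. Klößner et al. 2022). Tying the projections $s\mapsto s|_P$ for all $P\subseteq\mathcal V$ with $|P|\le k$ gives $h^{\text{pom}}_k$, and $h^{\text{pom}}=h^{\text{pom}}_1$.

**Potentials.** A potential is a sum $\varphi=\sum_{P\in\mathcal P}\varphi_P$, where $\varphi_P$ depends only on the variables in $P$. Its *dimension* is the largest $|P|$, and $F_k$ is the space of functions of dimension at most $k$. It is *consistent* if $\Delta_a\varphi\le C(a)$ for all $a\in\mathsf A^+$, which includes $\varphi\le0$ on goal states.

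The *context-dependency graph* $G_a$ (Pommerening, Helmert, and Bonet 2017) has vertices $\mathcal V\setminus vars(a)$. For $a\in\mathsf A$, it joins two variables that lie in a common $P\in\mathcal P$ meeting $vars(a)$. For $a_g$, any common $P\in\mathcal P$ suffices. The *treewidth* of the potential is the largest treewidth of these graphs.

## Context Occupation Measure Heuristics for SSPs

Two tied projections may share a variable and still disagree about its value at the moments when an action is executed. We remove this freedom by giving each action a single table of marginals, which all projections must use.

**Definition 1 (Contexts).** *Let $k\ge1$. A level-$k$ context of $a\in\mathsf A$ is a set $K\subseteq\mathcal V\setminus\mathcal V_{pre(a)}$ with $|K\setminus vars(a)|\le k-1$. A level-$k$ context of $a_g$ is a set of at most $k$ variables outside $\mathcal V_{s_\star}$.*

For each $a\in\mathsf A^+$ and each valuation $p$ of a context of $a$, the LP has a variable $y_{p,a}$ standing for $\langle x_a,\mathbf 1_p\rangle$. The empty valuation gives $Y_a$. Whenever $v\notin\mathcal V_p$ and $\mathcal V_p\cup\{v\}$ is a context of $a$, we require

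$$y_{p,a}=\sum_{d\in\mathsf D_v}y_{p\cup\{v=d\},a}.\tag{C3}$$

If $f:\mathsf S_a\to\mathbb R$ depends only on a context $K$, let $\langle y_a,f\rangle=\sum_{p:\mathcal V_p=K}f(p)\,y_{p,a}$. By (C3), the choice of $K$ does not matter.

Now let $|\mathcal V_p|\le k$. If $a\in\mathsf A$ mentions no variable of $p$, then $\Delta_a\mathbf 1_p=0$. In all other cases, $\Delta_a\mathbf 1_p$ depends only on $\mathcal V_p\setminus\mathcal V_{pre(a)}$, which is a context. We can therefore impose

$$\sum_{a\in\mathsf A^+}\langle y_a,\Delta_a\mathbf 1_p\rangle=\mathbf 1_p(s_0)\qquad\forall p\text{ with }|\mathcal V_p|\le k.\tag{C4}$$

**Definition 2 (Context occupation measure heuristic).**

$$h^{\text{ctx}}_k(\Pi)=\min\sum_{a\in\mathsf A}C(a)Y_a\ \Big|\ y\ge0,\ \text{(C3)},\ \text{(C4)}.$$

With domain sizes at most $D$ and at most $b$ blind variables per action, this LP has $O(|\mathsf A|D^b(nD)^{k-1}+(nD)^k)$ variables, and at most $b+k$ constraints (C3) per variable. Keeping only the contexts with $|K|\le k$ gives a *light variant*, which for fixed $k$ has polynomial size on all tasks. The two coincide when $b\le1$.

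Call $\varphi\in F_k$ a *level-$k$ certificate* if, for every $a\in\mathsf A^+$, the function $C(a)-\Delta_a\varphi$ is a sum of nonnegative functions that each depend on one context of $a$.

**Lemma 1 (Signed and dual forms).** *A vector $y$ satisfies (C3) iff $y_{p,a}=\langle x_a,\mathbf 1_p\rangle$ for some real vector $x$. Hence $h^{\text{ctx}}_k(\Pi)=val(F_k,Q)$, where $Q_a$ consists of the indicators of the valuations of contexts of $a$. It also equals the supremum of $\varphi(s_0)$ over level-$k$ certificates.*

**Theorem 2 (Admissibility and dominance).** *For every task and every $k\ge1$,*

$$h^{\text{pom}}_k\le h^{\text{ctx}}_k\le h^{\text{ctx}}_{k+1}\le V^*.$$

*Moreover, $h^{\text{ctx}}_1=h^{\text{pom}}$ and $h^{\text{ctx}}_n=V^*$. The same holds for the light variant.*

Both proofs are in the appendix. The dominance proof extracts from one solution of our LP a flow for every projection, and leaves the counts unchanged. Dominance therefore persists when the same constraints on counts, such as landmarks, are added to both sides.

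## Relationship with Potentials, Abstractions and Operator Counting

Tractable potential heuristics require a choice of features in advance. One level of our hierarchy covers all choices of a given dimension and treewidth.

**Corollary 3 (Dominance over potentials).** *Let $k\ge2$. Every consistent potential $\varphi$ of dimension at most $k$ and treewidth at most $k-2$ is a level-$k$ certificate, so $\varphi(s_0)\le h^{\text{ctx}}_k(\Pi)$.*

*Proof.* We use variable elimination (Dechter 1999). The function $f=C(a)-\Delta_a\varphi\ge0$ is a sum of terms, each depending on $vars(a)$ and a clique of $G_a$. Take an elimination order of width at most $k-2$. Let $g$ be the sum of the terms involving its first variable $v$. Then

$$f=(g-\min_vg)+\min_vf.$$

The first summand is nonnegative and involves at most $k-1$ variables outside $vars(a)$. The second is nonnegative and has the same form as $f$, for the graph in which $v$ is eliminated. Repeating this leaves a nonnegative function of $vars(a)$ alone. □

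To measure the gain, we compare with a very generous competitor. Let $h^{\text{abs}}_N$ tie *all* abstractions with at most $N$ abstract states, whether or not they can be represented compactly. In addition, let it impose on the outcome counts $Y_{a,e}=\Pr_a(e)Y_a$ *every* linear constraint satisfied by the operator counts of all plans of the all-outcomes determinisation (Pommerening et al. 2014).

Thus $h^{\text{abs}}_N$ dominates $h^{\text{roc}}$ and every admissible heuristic for the determinisation. It also dominates every operator cost partitioning over projections, Cartesian abstractions and merge-and-shrink abstractions with at most $N$ states each.

**Theorem 4 (Unbounded separations).** *Let $m\ge4$ be even, $N=2^{m/2-1}$ and $M\ge1$. There are tasks $\Pi$ and $\Pi^+$ with $m+1$ and $m+2$ Boolean variables, $O(m)$ actions, at most one blind variable per action and no dead ends, such that:*

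*(a) $h^{\text{ctx}}_2(\Pi)=V^*(\Pi)=M$, while $h^{\text{abs}}_N(\Pi)\le2^{m-1}$.*

*(b) $h^{\text{ctx}}_3(\Pi^+)=V^*(\Pi^+)=M$, while $h^{\text{abs}}_N(\Pi^+)\le2^{m-1}$ and $\psi(s_0)\le4^m$ for every consistent potential $\psi$ of treewidth less than $m/2$, of any dimension.*

The upper bounds do not involve $M$, so the ratios are unbounded. For $M=8^m$ they are exponential in $m$, on tasks of encoding size polynomial in $m$.

In the construction, given in the appendix, the agent can either pay $M$ or start a fair random walk on a binary counter, which must then return to its initial value. Level 2 sees that each step adds variance which no cheap action removes. In contrast, every small abstraction merges counter values in a way that lets the walk return safely, and all of them can do so with the same counts.

Randomness is essential to this failure of abstractions. If every plan of a deterministic task needs an action of cost at least $M$, two abstract states prove it: the states reachable by cheaper actions, and the rest.

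## Optimality of the Context Heuristics

We now compare with heuristics that have not been designed yet. Some restriction is unavoidable, since an LP that may depend freely on the costs could consist of the single constraint $\sum_aC(a)Y_a\ge V^*$. As in the study of extended formulations (Yannakakis 1991), we let the costs enter only the objective. The constraints may depend arbitrarily on the rest of the task, which we call its *structure*.

**Definition 3 (Width).** *A heuristic $h$ has width $w(n)$ on a class of tasks if, for every structure in the class with $n$ variables, there are sets $Q_a$ of nonnegative functions with*

$$|Q_a|\le w(n)\quad(a\in\mathsf A),\qquad|Q_{a_g}|\le n\,w(n),$$

*such that $h\le val(\mathbb R^{\mathsf S},Q)$ for all cost functions.*

Only inequalities are charged here. All of the exponentially many flow equations are free. By Lemma 1, $h^{\text{ctx}}_k$ has width $O(n^{k-1})$ on $\mathcal T_{D,r}$.

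Width also covers LPs written in other variables. An *occupation measure LP* has the following properties:

- It minimises $\sum_aC(a)Y_a$ under cost-independent constraints that include $Y\ge0$.
- Each variable denotes an affine function of $x$, with $Y_a$ denoting $\langle x_a,1\rangle$.
- The constraints hold for all feasible solutions of (LP 1).

The LPs of $h^{\text{roc}}$, $h^{\text{pom}}_k$ and $h^{\text{ctx}}_k$ can all be written this way.

Our second requirement rules out heuristics that spend their whole budget on, say, the first ten variables.

**Definition 4 (Robustness).** *An $M$-extension of $\Pi$ is obtained, up to renaming, by adding variables and actions. New variables have initial values and may have goal values. Each new action either mentions only new variables or costs at least $M$. A heuristic $h$ is robust if, for every $\Pi$ and every $\theta<h(\Pi)$, there is an $M$ such that $h(\Pi')\ge\theta$ for all $M$-extensions $\Pi'$ of $\Pi$.*

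**Lemma 5 (Scope of the definitions).** *An occupation measure LP with $L\ge1$ inequalities, counting an equation as two, has width $L$. The functions $V^*$, $h^{\text{pom}}_k$ and $h^{\text{ctx}}_k$ are robust.*

**Theorem 6 (Optimality).** *Fix $k,D,r\ge1$, and let $h$ have width $o(n^k)$ on $\mathcal T_{D,r}$.*

*(a) For every $\Pi\in\mathcal T_{D,r}$, every $\theta>h^{\text{ctx}}_k(\Pi)$ and every $M>0$, some $M$-extension $\Pi'\in\mathcal T_{D,r}$ of $\Pi$ has $h(\Pi')<\theta$. It is deterministic if $\Pi$ is.*

*(b) If $h$ is robust, then $h(\Pi)\le h^{\text{ctx}}_k(\Pi)$ for every $\Pi\in\mathcal T_{D,r}$.*

*The width bound is needed only on families of tasks with $O(n^r)$ actions.*

The proofs are in the appendix. We hide $\Pi$ among many copies of its variables and actions, so that only the costs reveal which copies matter. For most hiding places, a small set of inequalities sees essentially fewer than $k$ of the relevant variables beyond those of the action.

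For $k=1$, the theorem says that $h^{\text{pom}}$ is the strongest robust heuristic of sublinear width. It has two further consequences.

**Corollary 7 (Sharpness and limits).**

*(a) In Theorem 6, $o(n^k)$ cannot be replaced by $O(n^k)$, even on $\mathcal T_{2,2}$.*

*(b) Let $h$ be given by an occupation measure LP with $O((n+|\mathsf A|)^c)$ constraints, for a positive integer $c$. If $h$ is robust, then $h^{\text{ctx}}_{cr+1}$ dominates it on $\mathcal T_{D,r}$. Whether or not $h$ is robust, there is a family of deterministic tasks in $\mathcal T_{2,2}$ on which $h$ is bounded and $h^{\max}$ (Bonet and Geffner 2001) is unbounded.*

*Proof.* Take Boolean variables $v_1,\dots,v_{k+1}$, all initially 0, with goal $v_1=1$. For $i\ne j$, unit-cost actions flip $v_j$ in either direction provided $v_i=1$. One more action, of cost $M$, changes $v_1$ from 0 to 1. Then $h^{\text{ctx}}_{k+1}=V^*=M$.

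Every $\varphi\in F_k$ satisfies $\sum_s(-1)^{|s|}\varphi(s)=0$, where $|s|$ is the number of ones in $s$. Group the states into the $2^k$ pairs that differ only in $v_1$. If $\varphi$ is consistent, its values differ by at most 1 within each pair, except possibly the pair containing $s_0$. The partner of $s_0$ is a goal state, so $\varphi(s_0)\le2^k-1$. Hence $h^{\text{ctx}}_k\le2^k-1$. Since $h^{\text{ctx}}_{k+1}$ is robust and has width $O(n^k)$, taking $M\ge2^k$ proves (a).

For (b), Lemma 5 gives width $O(n^{cr})$ on tasks with $O(n^r)$ actions, so Theorem 6 applies with $k=cr+1$. For the last claim, let $k=2c+1$ and apply Theorem 6(a) to the task above. We obtain an $M$-extension with $h<2^k$. In it, no fact $v_j=1$ is reachable with actions cheaper than $M$, even in the delete relaxation. Thus $h^{\max}\ge M$. □

## Context Heuristics for C-SSPs

A constrained SSP (C-SSP) minimises the expectation of a primary cost $C_0$, subject to upper bounds $u_j$ on the expectations of positive secondary costs $C_j$. It is solved by (LP 1) with $C=C_0$ and the constraints $\sum_aC_j(a)Y_a\le u_j$ (Altman 1999). Adding these constraints to an occupation measure LP gives its *constrained version*. In this way $h^{\text{pom}}$ yields the heuristic $h^{\text{c-pom}}$ of Trevizan, Thiébaux, and Haslum (2017), and we similarly obtain $h^{\text{c-pom}}_k$ and $h^{\text{c-ctx}}_k$.

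**Theorem 8 (Admissibility, dominance and optimality for C-SSPs).** *On every constrained task, $h^{\text{c-pom}}\le h^{\text{c-pom}}_k\le h^{\text{c-ctx}}_k\le V^*$. On $\mathcal T_{D,r}$, $h^{\text{c-ctx}}_k$ dominates the constrained version of every robust occupation measure LP of width $o(n^k)$.*

*Proof.* The inequalities hold because the proof of Theorem 2 preserves counts.

Let $\mathcal Y\subseteq\mathbb R^{\mathsf A}_{\ge0}$ be the polyhedron of counts allowed by the competing LP, and let $Y$ be the counts of a solution of the LP in Definition 2. Suppose $Y\notin\mathcal Y+\mathbb R^{\mathsf A}_{\ge0}$. Separation gives $C\ge0$ with $C\cdot Y<\inf_{Y'\in\mathcal Y}C\cdot Y'$. This stays true after adding a small positive constant to all costs, which contradicts Theorem 6(b). So some $Y'\in\mathcal Y$ has $Y'\le Y$. It meets every bound that $Y$ meets, at no greater primary cost. □

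## Conclusion

We have extended the bound $h^{\text{pom}}\le V^*$ to a strict hierarchy of admissible heuristics. Its low levels can outperform small abstractions, operator counting and tractable potentials by an unbounded factor. For bounded arity and domain size, level $k$ is the strongest robust heuristic of width $o(n^k)$.

These results are theoretical. The separations use constructed tasks, and we have not measured whether the larger LPs pay off in search. No fixed level dominates $h^{\max}$ on all tasks, and by Corollary 7 neither does any polynomial-size occupation measure LP. Further progress at a given size must therefore leave the setting of Theorem 6, for instance through cost-dependent or semidefinite constraints.

## Appendix: Proofs

We use two standard facts about a finite product space with the uniform distribution, whose factors have at most $D$ elements (O'Donnell 2014, Section 8.3 and Theorem 10.21). Norms $\|\cdot\|_e$ are taken with respect to this distribution.

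**Orthogonal decomposition.** Every function is an orthogonal sum $q=\sum_Tq^{=T}$ over sets $T$ of coordinates. The component $q^{=T}$ is linear in $q$ and depends only on $T$. Its conditional expectation given the coordinates in $J$ is $q^{=T}$ if $T\subseteq J$, and 0 otherwise. The decomposition with these properties is unique.

**Hypercontractivity.** If $g^{=T}=0$ whenever $|T|>m$, then $\|g\|_e\le(eD)^{m/2}\|g\|_2$ for all real $e\ge2$.

### Proof of Lemma 1

The marginals of any $x$ satisfy (C3). Conversely, fix $a$ and regard $\mathsf S_a$ as a product space. For a context $K$, let

$$\rho_K(s)=y_{s|_K,a}\prod_{v\in K}|\mathsf D_v|.$$

Subsets of contexts are contexts, and (C3) gives $\mathbb E[\rho_K\mid s|_T]=\rho_T$ for $T\subseteq K$. Hence $\rho_K^{=T}=\rho_T^{=T}$. The function $\rho=\sum_T\rho_T^{=T}$, summed over all contexts $T$, therefore satisfies $\mathbb E[\rho\mid s|_K]=\rho_K$. So $x_{s,a}=\rho(s)/|\mathsf S_a|$ has the required marginals.

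Under this correspondence, (C4) is (C2) for $F_k$. The last claim is equation (1). The argument applies unchanged to the light variant. □

### Proof of Theorem 2

By Lemma 1, level $k$ is a relaxation of level $k+1$, which is a relaxation of (LP 1). This gives the second and third inequalities.

For the first, let $x$ be a real vector feasible at level $k$, and let $|P|\le k$. If $\varphi$ depends only on $P$, so does $\Delta_a\varphi$. We replace each $x_a$ as follows.

- If $a=a_g$ or $P$ meets $vars(a)$, then $P\setminus\mathcal V_{pre(a)}$ is a context, also in the light variant. The marginal of $x_a$ on $P$ is thus nonnegative. Replace $x_a$ by a nonnegative vector on $\mathsf S_a$ with this marginal.
- Otherwise, $\Delta_a\varphi=0$ for all $\varphi$ depending only on $P$. Replace $x_a$ by any nonnegative vector of total mass $Y_a\ge0$.

The result is a flow for the projection onto $P$, with the same counts as $x$. Hence $h^{\text{pom}}_k\le h^{\text{ctx}}_k$. Taking $P=\mathcal V$ gives $h^{\text{ctx}}_n=V^*$.

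Finally, let $x^v$, for $v\in\mathcal V$, be flows for the single-variable projections with common counts $Y$. Each has $Y_{a_g}=1$, by (C2) for $\varphi=1$. If $Y_a=0$, put $x_a=0$. Otherwise let $x_a$ be $Y_a$ times the product, over $v$, of the normalised $v$-marginals of $x^v_a$. Then $x\ge0$ satisfies (C2) on $F_1$, so $h^{\text{ctx}}_1\le h^{\text{pom}}$. □

### Proof of Theorem 4

**The tasks.** The variables of $\Pi$ are a flag $\mathit{done}$ and the bits $b_0,\dots,b_{m-1}$ of a counter $W=\sum_i2^ib_i$. We write states as $(W,\mathit{done})$. Let $H=2^{m-1}$, and let $W_0$ have the binary expansion $1010\ldots10$, so that $H+2\le W_0<4H/3$. The initial state is $(W_0,0)$ and the goal is $(W_0,1)$. With $L=4^{m+1}M$, the actions are:

- *Steps*, of cost 1. For $1\le i<m$ and $\beta\in\{0,1\}$, a step has precondition $b_0=\dots=b_{i-1}=\beta$ and $b_i=1-\beta$. It sets $\mathit{done}$ to 1 and rewrites $b_0,\dots,b_i$ so that $W$ changes by $+1$ or $-1$, each with probability $1/2$.
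- *Skip*, of cost $M$, which changes $\mathit{done}$ from 0 to 1.
- Two *resets*, of cost $L$, which set the counter to $W_0$ when it is $0$ or $2H-1$.

For $0<W<2H-1$, exactly one step applies, which we call $step(W)$. We have

$$step(W)=step(W+H)\qquad(1\le W\le H-2),\tag{2}$$

because the lowest $m-1$ bits of such a $W$ are not all equal.

The task $\Pi^+$ has one more variable, $\mathit{on}$, which is 0 initially and in the goal. Two *switches* of cost $L$ flip it. When $\mathit{on}=1$, unit-cost actions flip any single counter bit in either direction.

Neither task has dead ends, since the walk reaches $W_0$ or a reset with probability one. Skip shows that $V^*\le M$ in both.

**The context heuristics are exact.** In $\Pi$, let

$$\varphi=M\big((W-W_0)^2+1-\mathit{done}\big).$$

A step raises the expectation of the square by 1, so $\Delta_a\varphi=-M\cdot\mathit{done}\le0$. Skip has $\Delta_a\varphi=M$, the resets have $\Delta_a\varphi\le L$, and $\varphi$ vanishes at the goal. Thus $\varphi$ is consistent. It has dimension 2 and the goal is a full state, so no $G_a$ has an edge. By Corollary 3, $\varphi$ is a level-2 certificate, and $\varphi(s_0)=M$.

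In $\Pi^+$, let $\Phi=(1-\mathit{on})\varphi$. For an action $a$ of $\Pi$,

$$C(a)-\Delta_a\Phi=\mathit{on}\cdot C(a)+(1-\mathit{on})(C(a)-\Delta_a\varphi),$$

which has the form required at level 3. The bit flips and $a_g$ have $\Delta_a\Phi=0$.

The switches have $\Delta_a\Phi=\pm\varphi$. Expand $\varphi$ into monomials of degree at most 2. The absolute values of the coefficients sum to at most $M((2H-1+W_0)^2+2)\le L$. So $L\mp\varphi$ is a sum of nonnegative functions of at most two variables each. Hence $\Phi$ is a level-3 certificate, and $\Phi(s_0)=M$.

**All small abstractions accept the same cheap counts.** This argument and the next apply to both tasks, with $\mathit{on}=0$ throughout. For a step $a$, let

$$Y_a=|\{W\in[1,H]:step(W)=a\}|,$$

and let $Y_a=0$ for all other $a\in\mathsf A$. The cost of $Y$ is $H$.

Let $\alpha$ have at most $N$ abstract states. The interval $[W_0-H,H-1]$ contains more than $H/2=N^2$ integers. So it contains $w<w'$ with

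$$\alpha(w,1)=\alpha(w',1),\qquad\alpha(w+H,1)=\alpha(w'+H,1).\tag{3}$$

Let $\tau$ be the trapezoid that is 0 up to $w$, rises linearly to 1 at $w'$, stays 1 up to $w+H$, falls linearly to 0 at $w'+H$, and remains 0 afterwards. Then

- $\tau(0)=\tau(2H-1)=0$,
- $\tau(H-1)=\tau(H)=\tau(W_0)=1$, and
- $\tau(W)+\tau(W+H)=1$ for $0\le W<H$.

Define $x$ by putting flow $\tau(W)$ on $step(W)$ in state $(W,1)$, for $0<W<2H-1$ with $W\ne W_0$. Put flow 1 on $step(W_0)$ in $s_0$, and flow 1 on $a_g$ in the goal. By (2), the counts of $x$ are $Y$.

At $s_0$, outflow minus inflow is 1, as required. No other state with $\mathit{done}=0$ carries flow. At $(W,1)$, outflow minus inflow is

$$\tau(W)-\tfrac12\big(\tau(W-1)+\tau(W+1)\big).$$

With $\lambda=1/(2(w'-w))$, this is $-\lambda$ at $w$ and $w'+H$, is $+\lambda$ at $w'$ and $w+H$, and is zero elsewhere. By (3), these errors cancel within each abstract state. So $x$ is an $\alpha$-flow.

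**So do all operator-counting constraints.** Consider two plans of the determinisation. The first takes $H-1$ steps down and then $H-1$ steps up. The second takes one step up and one step down. Together they step down once from each $W\in[W_0-H+2,W_0+1]$, and up once from each $W\in[W_0-H+1,W_0]$.

Each of these intervals consists of $H$ consecutive integers in $[1,2H-2]$. It therefore contains $H-1$, $H$, and exactly one of $W$ and $W+H$ for each $W\in[1,H-2]$. By (2), the two plans together use each outcome of each step $a$ exactly $Y_a$ times. So $Y_{a,e}=Y_a/2$ is the average of their operator counts, and satisfies every linear constraint valid for both. This proves $h^{\text{abs}}_N\le H$.

**Potentials of small treewidth.** Let $\psi$ be a consistent potential for $\Pi^+$ of treewidth less than $m/2$, and let $a$ be the switch that sets $\mathit{on}$ to 1. The complete bipartite graph $K_{m/2,m/2}$ has treewidth $m/2$. So $G_a$ lacks an edge between some bit $b_i$ that is 1 in $W_0$ and some bit $b_j$ that is 0 in $W_0$.

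Let $f(W)$ be the value of $\psi$ at $(W,1)$ with $\mathit{on}=0$. Put $W_1=W_0-2^i$ and

$$\partial=f(W_1+2^i+2^j)-f(W_1+2^i)-f(W_1+2^j)+f(W_1).$$

No term of $\Delta_a\psi$ depends on both $b_i$ and $b_j$, so $\partial$ equals the same mixed difference taken with $\mathit{on}=1$. There, flipping a bit changes $\psi$ by at most 1. Hence $\partial\le2$.

Let $f''(W)=f(W+1)-2f(W)+f(W-1)$. Consistency for the steps gives $f''(W)\ge-2$ for $0<W<2H-1$. By telescoping,

$$\partial=\sum_{p=0}^{2^i-1}\sum_{q=0}^{2^j-1}f''(W_1+p+q+1)\ \ge\ f''(W_0)-2(2^{i+j}-1),$$

where $f''(W_0)$ is the term with $p=2^i-1$ and $q=0$. So $f''(W_0)\le2^{i+j+1}$. Consistency for the step in $s_0$, together with $f(W_0)\le0$, now yields

$$\psi(s_0)\le1+f(W_0)+\tfrac12f''(W_0)\le1+2^{i+j}\le4^m.\qquad\square$$

### Proof of Lemma 5

Each inequality of an occupation measure LP is an affine inequality in $x$ that is valid for (LP 1). Suppose (LP 1) is feasible. By Farkas' lemma, each inequality follows from (C2) and a single inequality $\sum_{s,a}q(s,a)x_{s,a}\ge0$ with $q\ge0$. Put $q(\cdot,a)$ into $Q_a$ for every $a$. Every $x$ feasible for $val(\mathbb R^{\mathsf S},Q)$ then gives a solution of the given LP with the same cost. If (LP 1) is infeasible, Farkas' lemma provides a single $q$ that makes $val(\mathbb R^{\mathsf S},Q)$ infinite.

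For robustness of $h^{\text{ctx}}_k$, take a certificate $\varphi=\sum_{|P|\le k}\varphi_P$ with $\varphi(s_0)\ge\theta$. Let $o_P=\max\varphi_P-\min\varphi_P$ and $M=1+\sum_Po_P$. We claim that $\varphi$ is a certificate in every $M$-extension.

- The conditions for the old actions and for $a_g$ are inherited.
- An action mentioning only new variables has $\Delta_a\varphi=0$.
- For an action of cost at least $M$, the function $C(a)-\Delta_a\varphi$ is a nonnegative constant plus the terms $o_P-\Delta_a\varphi_P\ge0$ for the sets $P$ meeting $vars(a)$. Each such term depends on one context.

The dual of $h^{\text{pom}}_k$ maximises $\sum_P\varphi_P(s_0)$ subject to $\sum_P\max_s\Delta_a\varphi_P(s)\le C(a)$ for $a\in\mathsf A^+$. The same choice of $M$ preserves these constraints. For $V^*$, use a consistent potential with the single term $P=\mathcal V$. □

### Proof of Theorem 6

Let $\Omega=\Omega_1\times\dots\times\Omega_m$ be a finite product, and let $U=\Omega_1^t\times\dots\times\Omega_m^t$. A *selection* $\sigma\in\{1,\dots,t\}^m$ extracts from $u\in U$ the point $u_\sigma=(u_{1,\sigma_1},\dots,u_{m,\sigma_m})\in\Omega$. We identify $\sigma$ with the set of coordinates it selects, and $\mathbb E_\sigma$ averages uniformly over selections. For functions on $\Omega$, let $\langle\xi,f\rangle=\sum_\omega\xi(\omega)f(\omega)$.

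**Lemma 9 (Random selections).** *Let $d\ge1$, and let $\xi:\Omega\to\mathbb R$ satisfy $\langle\xi,g\rangle\ge0$ for every $g\ge0$ that depends on fewer than $d$ coordinates. For every $\delta>0$ there is a constant $c=c(\Omega,\xi,d,\delta)$ such that the following holds for all $t$ and $B$. If $Q$ is a finite set of nonnegative functions on $U$, and $f_\sigma:\Omega\to[0,B]$ are functions such that $u\mapsto f_\sigma(u_\sigma)$ lies in $\operatorname{cone}(Q)$ for every $\sigma$, then*

$$\mathbb E_\sigma\langle\xi,f_\sigma\rangle\ge-B\big(\delta+c\,|Q|/t^d\big).$$

*Proof.* The case $m=0$ is trivial. Discard the zero function, and scale each $q\in Q$ to have maximum 1. For uniform $u$, let $\mu_q=\mathbb E\,q(u)$ and $q_\sigma(\omega)=\mathbb E[q(u)\mid u_\sigma=\omega]$.

Write $f_\sigma(u_\sigma)=\sum_q\lambda_{\sigma,q}\,q(u)$ with $\lambda_{\sigma,q}\ge0$. Evaluating at a maximiser of $q$, averaging over $u$, and conditioning on $u_\sigma$ give, respectively,

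$$\lambda_{\sigma,q}\le B,\qquad\sum_q\lambda_{\sigma,q}\mu_q\le B,\qquad f_\sigma=\sum_q\lambda_{\sigma,q}\,q_\sigma.\tag{4}$$

Let $X=\sum_\omega|\xi(\omega)|$, and choose $\gamma>0$ with $X(2^m|\Omega|)^{1/2}\gamma\le\delta$. Let $\kappa=(2d\max_i|\Omega_i|)^{m/2}$.

Fix $q$ and put $g=\sum_{|T|\le m}q^{=T}$. Hölder's inequality, hypercontractivity and $0\le q\le1$ give

$$\|g\|_2^2=\mathbb E[gq]\le\|g\|_{2d}\,\|q\|_{2d/(2d-1)}\le\kappa\|g\|_2\,\mu_q^{1-1/(2d)}.$$

So $\|g\|_2^2\le\kappa^2\mu_q^{2-1/d}$. Let $I$ be the union of the sets $T$ with $|T|\le m$ and $\|q^{=T}\|_2>\gamma\mu_q$. By orthogonality,

$$|I|\le m\kappa^2\gamma^{-2}\mu_q^{-1/d}.$$

Call $\sigma$ *bad for $q$* if $|\sigma\cap I|\ge d$. Any $d$ given coordinates are all selected with probability at most $t^{-d}$. Therefore

$$\Pr[\sigma\text{ is bad for }q]\le\Big(\frac{|I|}{t}\Big)^d\le\frac{(m\kappa^2\gamma^{-2})^d}{\mu_q\,t^d}.\tag{5}$$

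If $\sigma$ is not bad, decompose

$$q_\sigma(u_\sigma)=\mathbb E[q\mid u_{\sigma\cap I}]+\sum_{T\subseteq\sigma,\ T\not\subseteq I}q^{=T}(u).$$

The first part is nonnegative and depends on fewer than $d$ coordinates. The second has 2-norm at most $2^{m/2}\gamma\mu_q$. As a function on $\Omega$, it is thus at most $(2^m|\Omega|)^{1/2}\gamma\mu_q$ in absolute value. Hence $\langle\xi,q_\sigma\rangle\ge-\delta\mu_q$.

If $\sigma$ is bad, we use $0\le q_\sigma\le|\Omega|\mu_q$, which gives $\langle\xi,q_\sigma\rangle\ge-X|\Omega|\mu_q$. By (4),

$$\langle\xi,f_\sigma\rangle\ge-\delta B-BX|\Omega|\sum_{q:\ \sigma\text{ bad for }q}\mu_q.$$

Averaging over $\sigma$ and applying (5) proves the lemma, with $c=X|\Omega|(m\kappa^2\gamma^{-2})^d$. □

We now prove part (a) of the theorem. Let $\Pi$ have variables $v_1,\dots,v_m$, and let $\eta=h^{\text{ctx}}_k(\Pi)<\theta$.

**Step 1: satisfying all flow equations.** Let $x$ be an optimal real vector for level $k$, as in Lemma 1. Introduce a set $\mathsf Z$ of new actions of cost $M$, called *setters*. For each variable $v$ and values $d\ne d'$, the setter $z_{v,d,d'}$ has precondition $v=d$ and the single effect $v=d'$. Let $E_z$ be the space of functions on $\mathsf S_z$ of dimension at most $k-1$.

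We claim that $\psi\in F_k$ whenever $\Delta_z\psi\in E_z$ for all $z\in\mathsf Z$. Fix a reference value $d_v$ for each variable. The indicators $\mathbf 1_p$ of partial states avoiding the reference values form a basis of $\mathbb R^{\mathsf S}$, and those with $|\mathcal V_p|\le j$ span $F_j$. If $\psi=\sum_pc_p\mathbf 1_p$ and $z=z_{v,d,d_v}$, then

$$\Delta_z\psi=\sum_{p:\,p[v]=d}c_p\mathbf 1_{p\setminus\{v=d\}}.$$

This lies in $E_z$ only if $c_p=0$ for all $p$ in the sum with $|\mathcal V_p|>k$. Varying $v$ and $d$ proves the claim.

The linear functional

$$\psi\mapsto\psi(s_0)-\sum_{a\in\mathsf A^+}\langle x_a,\Delta_a\psi\rangle$$

vanishes on $F_k$. By the claim, it vanishes on the kernel of the map $\psi\mapsto(\Delta_z\psi\bmod E_z)_{z\in\mathsf Z}$. It therefore equals $\sum_z\langle x_z,\Delta_z\psi\rangle$ for some real vectors $x_z$ orthogonal to $E_z$. In particular $\langle x_z,1\rangle=0$, so

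$$\sum_{a\in\mathsf A^+\cup\mathsf Z}\langle x_a,\,C(a)-\Delta_a\psi\rangle=\eta-\psi(s_0)\qquad\text{for all }\psi:\mathsf S\to\mathbb R.\tag{6}$$

For $a\in\mathsf A^+\cup\mathsf Z$ and a valuation $p$ of $vars(a)$ extending $pre(a)$, let $\xi_{a,p}=x_a(p,\cdot)$, a function of the remaining variables. It satisfies the hypothesis of Lemma 9 with $d=k$, and with $d=k+1$ if $a=a_g$. For $a\in\mathsf A^+$, this is nonnegativity of the context marginals. For setters, it follows from orthogonality to $E_z$. Let $R$ be the number of pairs $(a,p)$.

**Step 2: hiding the task.** The structure $\Pi_t$ has $t$ copies $v_{i,1},\dots,v_{i,t}$ of each $v_i$. Every copy inherits the initial value of $v_i$, and its goal value if it has one.

For each $a\in\mathsf A\cup\mathsf Z$ and selection $\sigma$, there is an action $a^\sigma$ obtained by renaming each $v_i$ to $v_{i,\sigma_i}$. Two copies of $a$ are identified when their selections agree on $vars(a)$. We write $a_g^\sigma$ for the one goal action of $\Pi_t$. The structure lies in $\mathcal T_{D,r}$, has $n=mt$ variables and $O(n^r)$ actions, and is deterministic if $\Pi$ is.

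For each $\sigma$, define costs $C_\sigma$ as follows:

- $a^\sigma$ costs $C(a)$, for $a\in\mathsf A\cup\mathsf Z$;
- all other copies of setters cost 0;
- all other copies of actions in $\mathsf A$ cost $M$.

Replacing the zero costs by any $\varepsilon>0$ gives an $M$-extension of $\Pi$.

Let $Q$ be the sets that Definition 3 provides for $\Pi_t$, with the constant 1 added to each. They do not depend on $\sigma$. It suffices to find $t$ and $\sigma$ such that $val(\mathbb R^{\mathsf S},Q)<\theta$ in $\Pi_t$ under $C_\sigma$. A solution of cost below $\theta$ then remains so for small $\varepsilon$, and its cost bounds $h$ from above.

**Step 3: averaging.** Suppose instead that this value is at least $\theta$ for all $t$ and $\sigma$. By (1), there are functions $\varphi_\sigma$ on the states of $\Pi_t$, with value at least $\theta$ in the initial state, such that $C_\sigma(a')-\Delta_{a'}\varphi_\sigma\in\operatorname{cone}(Q_{a'})$ for every action $a'$, including the goal action. In particular, $\varphi_\sigma$ is consistent.

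Unselected variables can be changed in both directions at cost 0. So $\varphi_\sigma(u)=\psi_\sigma(u_\sigma)$ for a function $\psi_\sigma$ on the states of $\Pi$, with $\psi_\sigma(s_0)\ge\theta>0$. The selected setters show that any two values of $\psi_\sigma$ differ by at most $mM$. Consequently, for all $a\in\mathsf A^+\cup\mathsf Z$, the function

$$f_{\sigma,a}=C(a)-\Delta_a\psi_\sigma$$

takes values in $[0,B]$, where $B=mM+\max_{a\in\mathsf A^+\cup\mathsf Z}C(a)$ does not depend on $t$. Moreover, $u\mapsto f_{\sigma,a}(u_\sigma)$ lies in $\operatorname{cone}(Q_{a^\sigma})$.

Fix a pair $(a,p)$, and fix $\sigma$ on $vars(a)$. This determines $a^\sigma$, and hence $Q_{a^\sigma}$. Restrict the functions in this set to the states where all copies of each $v\in vars(a)$ have the value $p[v]$. The action $a^\sigma$ applies in all these states, also when $a=a_g$. Lemma 9 now applies to the remaining variables, with $\xi_{a,p}$ and the functions $f_{\sigma,a}(p,\cdot)$. For both values of $d$,

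$$|Q_{a^\sigma}|/t^d\le(m\,w(mt)+1)/t^k.$$

Average over the fixed part of $\sigma$, sum over the $R$ pairs, and use (6). We obtain

$$\eta-\theta\ \ge\ \mathbb E_\sigma\sum_{a\in\mathsf A^+\cup\mathsf Z}\langle x_a,f_{\sigma,a}\rangle\ \ge\ -RB\Big(\delta+c\,\frac{m\,w(mt)+1}{t^k}\Big),$$

where $c$ is the largest of the $R$ constants from Lemma 9 and does not depend on $t$. Choose $\delta$ with $RB\delta<\theta-\eta$. Since $w(n)=o(n^k)$, the inequality fails for large $t$. This contradiction proves (a).

For (b), suppose $h(\Pi)>h^{\text{ctx}}_k(\Pi)$, and choose $\theta$ strictly between the two. Robustness gives an $M$ such that $h\ge\theta$ on all $M$-extensions of $\Pi$, which contradicts (a). □
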